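# How Often Can the Best Arm Change with the Horizon in Risk-Averse Explore-Then-Commit Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how the objective of a risk-averse explore-then-commit bandit depends on the number $M$ of exploitations. The optimum arm is the one most likely to collect the largest total reward in $M$ plays, and it can change repeatedly as $M$ grows. We ask into how many intervals the horizons $1,\dots,T$ must be divided so that a single arm is $\Delta$-optimal throughout each interval. For every fixed number of arms, we prove that the worst-case answer has order
$$\min\left\{T,\ \frac{\ln T}{\Delta^2\ln(1/\Delta)}\right\}.$$
The upper bound allows dependent arms and needs no moment assumptions. The lower bound is attained by one bounded arm against a constant arm. The proof gives a sharp, distribution-free bound on the oscillations of $P(S_n\ge0)$ for an arbitrary random walk.

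## I. Introduction

In an explore-then-commit bandit, a player experiments with several arms and then commits to one of them. Yekkehkhany, Arian, Hajiesmaili, and Nagi [1] argued that, when the commitment lasts for only $M$ plays, the player should seek the arm most likely to outperform all the others over those plays. Their FTE-MAB algorithm finds such an arm without a risk tolerance or a quantile level as input.

The algorithm does take $M$ as input, and the length of a treatment or an investment is often known only approximately. An error in $M$ changes the target itself, so more experimentation cannot correct it. It is observed in [1] that the arm with the largest mean prevails as $M\to\infty$. This says nothing about finite horizons, which are the reason for using the criterion. We therefore ask how often the best arm can change, by a significant margin, as the horizon increases.

**Contributions:** We determine this number up to a factor depending only on the number of arms. A single doubling of the horizon can contain on the order of $\Delta^{-2}$ changes with margin $\Delta$. Such bursts cannot follow one another closely, since the entire range from $M$ to $M/\Delta$ contains only $O(\Delta^{-2})$ changes. As a consequence, FTE-MAB tolerates a relative error of $o(\Delta^2\ln(1/\Delta))$ in its input at all but a vanishing fraction of horizons, measured on the logarithmic scale.

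**Organization of the Paper:** Section II reviews earlier work, and Section III defines the problem and gives an example. Section IV states the results and proves the upper bound. Section V constructs matching instances, and Section VI concludes. Two technical lemmas are proved in the Appendix.

## II. Related Work

Identification of the most probable winner is studied with a fixed number of experiments in [1] and with sequential sampling in [2]. Both fix the objective in advance. Buhler, Graham, and Hales [3] constructed dice that realize every tournament for infinitely many numbers of rolls, which shows that some margin is needed in our question. Changes of the lead in a word-counting game are counted in [4].

The closest quantitative results concern successive convolutions. Zaitsev [5] proved that the laws of $S_n$ and $S_{n+1}$, for a random walk in $\mathbb R^d$, are within Kolmogorov distance $O(d/\sqrt n)$ if every coordinate of the step has median zero. He obtained stronger bounds for symmetric steps [6], and Götze and Zaitsev [7] transferred such estimates to polyhedra. Without centering, the distance can equal one [7]. Even with centering, summing the one-step bound allows $O(\sqrt T/\Delta)$ changes. Jump inequalities in harmonic analysis, such as [8], count changes of averages in an $L^p$ norm over the starting point, whereas our starting point is fixed. We know of no earlier distribution-free bound of the kind proved here.

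Several of our tools are borrowed. Splitting a step into a rare part and a nearly Gaussian part goes back to Kolmogorov and Le Cam; see [9]. Lemma 2 is an explicit form of the $O(n^{-1/2})$ level-crossing bound of [10]. Lemma 6 is related to the Wasserstein central limit theorems in [11]–[13], and its proof combines Lindeberg's method with induction, as in [14].

## III. Problem Statement

Let $(R_1,\dots,R_K)$ be the rewards of $K$ arms, with an arbitrary joint distribution. Let $(R_1^M,\dots,R_K^M)$ be the sum of $M$ independent copies of this vector. Following [1], set
$$p_k^M=P\big(R_k^M\ge R_j^M\text{ for all }j\big).$$
Arm $k$ is *$\Delta$-optimal at $M$* if $\max_jp_j^M-p_k^M<\Delta$. The regret $r_M(\Delta)$ of [1] is the probability that the selected arm is not $\Delta$-optimal at $M$.

**Definition 1.** The *switching number* $L(T,\Delta)$ is the least number of intervals in a partition of $\{1,\dots,T\}$ such that each interval has one arm that is $\Delta$-optimal at all its points. Its maximum over joint distributions of $K$ rewards is denoted by $L_K^*(T,\Delta)$.

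### A. Illustrative Example

**Example 1.** Arm 1 pays $1$ with probability $1/4$ and $0$ otherwise. Arm 2 always pays $0.26$. For $M\le12$ there are no ties, and the winning probabilities of arm 1, rounded to two decimals, are as follows.

| $M$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $p_1^M$ | .25 | .44 | **.58** | .26 | .37 | .47 | **.56** | .32 | .40 | .47 | **.54** | .35 |

Arm 1 is best at $M=3,7,11$, and $L(12,0.08)=7$. The teeth of this pattern shrink as $M$ grows. However, a rarer and much larger payment can start a new pattern at a later horizon. The problem is to find how tightly such patterns can be packed, and whether any other mechanism is faster.

## IV. Changes of the Best Arm over a Range of Horizons

**Theorem 1.** *For $K\ge2$, $T\ge2$, and $0<\Delta\le1/2$,*
$$c\,\Psi\le L_K^*(T,\Delta)\le C_K\Psi,\qquad \Psi=\min\left\{T,\ \frac{\ln T}{\Delta^2\ln(1/\Delta)}\right\},$$
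*where $c>0$ is absolute and $C_K$ is bounded by a polynomial in $K$. The lower bound holds for independent arms with finitely many reward values in $[0,1]$.*

The upper bound follows from a statement about random walks. Let $S_n=X_1+\dots+X_n$ have independent steps with a common law $\mu$ on $\mathbb R^d$. Put $A_0=[0,\infty)^d$ and $q_n=P(S_n\in A_0)$. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $d$ and are bounded by polynomials in $d$.

**Theorem 2.** *Let $0<\Delta\le1$. If $1\le t_0<\dots<t_J$ satisfy $|q_{t_j}-q_{t_{j-1}}|\ge\Delta$ for every $j$, then*
$$J\le\frac{C}{\Delta^2}\left(1+\frac{\ln(t_J/t_0)}{\ln(2/\Delta)}\right).$$

**Remark 1.** After an affine map of the steps, Theorem 2 applies to the probability that the sample mean lies in any fixed intersection of $d$ closed half-spaces.

We treat short horizons in Subsection IV-B and reduce arbitrary horizons to that case in Subsection IV-C. The idea is that each coordinate has a critical time. Before that time it rarely changes sign, and afterwards its drift is small compared with its Gaussian fluctuation.

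### A. Preliminaries

Superscripts on $X$, $S_n$, and other vectors in $\mathbb R^d$ denote coordinates. Products of measures are convolutions, and $\|\cdot\|$ applied to a measure is its total variation norm. Fix an integer $H\ge2$, and set
$$\eta=H^{-9},\qquad\Lambda=\eta^{-2},\qquad\ell=H^3=\eta^{-1/3}.$$

Suppose that $\mu=(1-\rho)\nu+\rho\beta$ is a mixture of probability measures with $\rho<1$. Let $\varepsilon_t$ indicate that step $t$ is drawn from $\beta$. Define
$$w_t=\frac{\varepsilon_t-\rho}{1-\rho},\qquad W_n=\frac1n\sum_{t=1}^nw_t,\qquad D=\mu-\nu=\rho(\beta-\nu).$$
Let $Y_j$ have law $\nu^j$ and be independent of the walk.

**Lemma 1.** *We have $\|D\mu^n\|\le\sqrt{\rho/((1-\rho)n)}$. If $\rho\le1/2$, then for every measurable $f:\mathbb R^d\to[0,1]$,*
$$\big|Ef(S_n+Y_j)-E[(1-jW_{n+j})f(S_{n+j})]\big|\le j^2/n.\tag{1}$$

*Proof.* The $w_t$ are independent and centered, with variance $\rho/(1-\rho)$, and $E[w_t;X_t\in\cdot\,]=D$. By exchangeability,
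$$D\mu^{t-1}=E[W_t;S_t\in\cdot\,],\qquad D^2\mu^{t-2}=\binom t2^{-1}E\Big[\sum_{a<a'\le t}w_aw_{a'};\,S_t\in\cdot\,\Big].$$
The Cauchy–Schwarz inequality gives the first claim. It also gives $\|D^2\mu^n\|\le2/n$ when $\rho\le1/2$. To obtain (1), multiply the polynomial identity
$$\nu^j=\mu^j-jD\mu^{j-1}+D^2\sum_{a=0}^{j-2}(a+1)\mu^a\nu^{j-2-a}$$
by $\mu^n$, and note that the coefficients in the sum add up to $\binom j2$. ∎

Define
$$\alpha_i=\min\{P(X^i>0),P(X^i<0)\},\qquad c_i(n)=P\big(\mathbf 1\{S_n^i\ge0\}\ne\mathbf 1\{S_{n+1}^i\ge0\}\big).$$
We call the event in the definition of $c_i(n)$ a *crossing*.

**Lemma 2.** *We have $c_i(n)\le2(\alpha_in)^{-1/2}$ and $\sum_{t=1}^nc_i(t)\le1+6\sqrt{\alpha_in}$.*

*Proof.* Work in coordinate $i$. Take $\rho=P(X<0)$, and let $\beta$ and $\nu$ be the conditional laws on $\{X<0\}$ and its complement. If $\rho<1$, the probability of a downward crossing is
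$$\rho(\delta_0-\beta)\mu^n[0,\infty)\le\rho(\nu-\beta)\mu^n[0,\infty)\le\sqrt{\frac{\rho}{(1-\rho)n}}.$$
The same bound holds for an upward crossing with $\rho=P(X>0)$. In both cases $1-\rho\ge\alpha_i$, which proves the first claim.

In one of the two directions $\rho=\alpha_i\le1/2$. Crossings alternate in direction, so their expected number is at most $1+2\sum_{t\le n}\sqrt{2\alpha_i/t}$. ∎

Let $e(n)$ be the sum of $c_i(n)$ over the coordinates with $\alpha_in<2\Lambda$. Lemma 2 gives
$$\sum_{n\ge1}e(n)\le\frac{10d}{\eta},\qquad\sum_{i=1}^dc_i(n)\le e(n)+2d\eta.\tag{2}$$
The first bound covers all times at once, which is what prevents a new burst at every doubling of the horizon.

An *orthant* is a set $\{x:x^i\ge0\text{ for all }i\in I\}$ with $I\subseteq\{1,\dots,d\}$.

**Lemma 3.** *For every $n\ge2\Lambda$, there are a mixture representation of $\mu$ with $\rho\le\Lambda/(2n)$, a vector $b$, a centered and possibly degenerate Gaussian vector $G$, and a random vector $\xi$ independent of $G$, such that*
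$$\big|P(S_n+Y_j\in A)-P(\xi+G+jb\in A)\big|\le C(\eta+j/n)\tag{3}$$
*for all orthants $A$ and all $j\ge0$. Moreover, $|b^i|\le4\eta\sqrt{\operatorname{Var}G^i}$ whenever $\alpha_in\ge\Lambda$.*

For a finite sequence $u$, write
$$\operatorname{tv}(u)=\sum_j|u_{j+1}-u_j|,\qquad\kappa(u)=\sum_j(u_{j+1}-2u_j+u_{j-1})_+.$$
Both functionals are convex.

**Lemma 4.** *Let $\phi_0,\dots,\phi_\ell$ be the values at $0,\dots,\ell$ of a log-concave function into $[0,1]$, and let $\gamma>0$. Then $\max(\phi,\eta)=u+v$, where*
$$\kappa(u)\le10\gamma\ln(1/\eta),\qquad\operatorname{tv}(v)\le\sum_j\big(|\phi_{j+1}-\phi_j|-\gamma\big)_+.$$

Lemmas 3 and 4 are proved in the Appendix.

A *valley of depth $\Delta$* of a sequence $x$ is a triple $r<s<t$ with $x_s\le\min(x_r,x_t)-\Delta$. Whenever we count valleys, their open intervals $(r,t)$ are required to be disjoint.

**Lemma 5.** *A sequence on $\{0,\dots,m\}$ that is uniformly within $\Delta/4$ of $u+v$ has at most $4\operatorname{tv}(v)/\Delta+2\sqrt{m\kappa(u)/\Delta}$ valleys of depth $\Delta$.*

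*Proof.* Discard the valleys on which $v$ has variation at least $\Delta/4$. There are at most $4\operatorname{tv}(v)/\Delta$ of these. The remaining $V$ triples are valleys of $u$ of depth $\Delta/4$. In each, some increment of $u$ is at most $-\Delta/(4(t-r))$ and a later one is positive. Thus
$$\kappa(u)\ge\sum\frac{\Delta}{4(t-r)}\ge\frac{\Delta V^2}{4m}.\qquad∎$$

Finally, for any random vector $\zeta$, the events $\{\zeta^i+jb^i\ge0\}$ are monotone in $j$. Hence
$$\begin{aligned}&\big|P(\zeta+(j+1)b\in A_0)-P(\zeta+jb\in A_0)\big|\\&\qquad\le\sum_i\big|P(\zeta^i+(j+1)b^i\ge0)-P(\zeta^i+jb^i\ge0)\big|,\end{aligned}\tag{4}$$
and each term on the right telescopes when summed over $j$.

### B. Short Horizons

**Proposition 1.** *There is $C_1$, polynomially bounded in $d$, such that $q$ has at most $C\Lambda$ valleys of depth $C_1\eta$ in $[1,4\Lambda H]$.*

*Proof.* Fix $n\ge2\Lambda$ and put $\bar e=\sum_{j<\ell}e(n+j)$. We first show that the number of valleys in the window $[n,n+\ell]$ is at most
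$$C\Big(\bar e/\eta+\sqrt{\ell\ln(1/\eta)}\Big).\tag{5}$$
This is immediate if $\bar e\ge\ell\eta$, so assume otherwise. By (2), the probability that any coordinate crosses during the window is at most $C\ell\eta$.

*Step 1: The rare steps contribute a linear function.* Use the mixture in Lemma 3, for which $\rho\le1/4$, and take $f=\mathbf 1_{A_0}$. We have $EW_n^2\le1/n$ and $E(W_{n+j}-W_n)^2\le j/n^2$. For $j\le\ell$, it follows that
$$\big|E[W_{n+j}f(S_{n+j})]-E[W_nf(S_n)]\big|\le\frac{\sqrt\ell}{n}+\sqrt{\frac{C\ell\eta}{n}}\le C\sqrt{\ell\eta^3}=\frac{C\eta}{\ell}.$$
Combining this with (1) and (3) gives
$$q_{n+j}=E\phi_j+jE[W_nf(S_n)]+O(\eta),\qquad\phi_j=P(\xi+G+jb\in A_0\mid\xi).\tag{6}$$

*Step 2: Decomposing $\phi$.* By Prékopa's theorem [15], the Gaussian measure of a translate of a convex set is a log-concave function of the translation. We may therefore apply Lemma 4 to $\phi$, for each value of $\xi$, with $\gamma=2d\eta$.

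Let $\phi_j^i=P(\xi^i+G^i+jb^i\ge0\mid\xi)$ and $I=\{i:\alpha_in<\Lambda\}$. For $i\notin I$, the last claim of Lemma 3 gives $|\phi_{j+1}^i-\phi_j^i|\le2\eta$. By (4), the decomposition satisfies
$$\kappa(u)\le C\eta\ln(1/\eta),\qquad\operatorname{tv}(v)\le\sum_{i\in I}|\phi_\ell^i-\phi_0^i|.\tag{7}$$

*Step 3: Bounding the variation by crossings.* Fix $i\in I$. Let $g(x)$ be the probability that a step from $x$ with law $\nu$ makes a crossing in coordinate $i$. The sign of $\phi_\ell^i-\phi_0^i$ is determined by $b^i$, so (3) yields
$$E|\phi_\ell^i-\phi_0^i|\le\big|P(S_n^i+Y_\ell^i\ge0)-P(S_n^i\ge0)\big|+C\eta\le\sum_{j<\ell}Eg(S_n+Y_j)+C\eta.$$
We have $j|W_{n+j}|g\le j^2W_{n+j}^2+g$ and $(1-\rho)Eg(S_{n+j})\le c_i(n+j)$. Thus (1) gives
$$Eg(S_n+Y_j)\le2Eg(S_{n+j})+2j^2/n\le3c_i(n+j)+2j^2/n.$$
Since $2\ell^3/n\le\eta$ and $\alpha_i(n+j)<2\Lambda$, summing over $j$ and $i\in I$ gives $E\operatorname{tv}(v)\le3\bar e+C\eta$.

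Now average $u$ and $v$ over $\xi$, and add the linear term in (6) to $Eu$. The addition leaves $\kappa$ unchanged. The sum of the two resulting sequences is within $C\eta$ of $q_{n+j}$, so Lemma 5 proves (5) if $C_1$ is large enough.

*Step 4: Summing over windows.* Cover $[2\Lambda,4\Lambda H]$ by at most $4\Lambda H/\ell$ consecutive windows. Each window endpoint is interior to at most one valley, and $[1,2\Lambda]$ contains at most $2\Lambda$ valleys. By (2) and (5), the total is at most
$$C\Lambda+C\Lambda H\sqrt{\frac{\ln(1/\eta)}{\ell}}=C\Lambda+C\Lambda\sqrt{\frac{9\ln H}{H}}\le C\Lambda.\qquad∎$$

### C. Arbitrary Horizons

**Proposition 2.** *There is $C_2\ge2$, polynomially bounded in $d$, such that for every integer $M\ge2\Lambda$, the sequence $q$ has at most $C\Lambda$ valleys of depth $C_2\eta$ in $[M,HM]$.*

*Proof.* Let $B=\lfloor M/(2\Lambda)\rfloor$. The blocks $[aB,(a+1)B]$ with $2\Lambda\le a\le4\Lambda H$ cover $[M,HM]$. Let $\tilde q$, $\tilde c_i$, and $\tilde e$ refer to the random walk $(S_{aB})_{a\ge1}$.

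Fix a block, and apply Lemma 3 to the original walk at $n=aB$. We have $\mu^j-\nu^j=D\sum_{t<j}\mu^t\nu^{j-1-t}$. For $j\le B$, Lemma 1 therefore gives
$$\|(\mu^j-\nu^j)\mu^n\|\le B\sqrt\Lambda/n\le\eta.$$
By (3), $P(S_{n+j}\in A)=P(\xi+G+jb\in A)+O(\eta)$ for every orthant $A$ and every $j\le B$. Use this for $A_0$ and for the coordinate half-spaces, and sum (4) over $j<B$. It follows that, on this block, $q$ is within $C\eta$ of a sequence whose total variation is at most
$$\sum_i\tilde c_i(a)+C\eta\le\tilde e(a)+C\eta.\tag{8}$$

Call the block *heavy* if $\tilde e(a)\ge\eta$. For large enough $C_2$, Lemma 5 with $u=0$ shows that a heavy block contains at most $C\tilde e(a)/\eta$ valleys. At most four other valleys meet it. By (2), at most $C\Lambda$ valleys meet heavy blocks.

On every other block, (8) shows that $q$ oscillates by at most $C\eta$. Round the three points of each remaining valley down to multiples of $B$. For large enough $C_2$, this gives valleys of $\tilde q$ of depth $C_1\eta$, still with disjoint interiors. They lie in $[1,4\Lambda H]$, so Proposition 1 bounds their number by $C\Lambda$. ∎

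*Proof of Theorem 2.* Fix the interval $[t_0,t_J]$ and write $R=t_J/t_0$. Let $V(\Delta)$ be its largest number of valleys of depth $\Delta$. Choose the least integer $H\ge2$ with $C_2H^{-9}\le\Delta$. Then $\Lambda\le C\Delta^{-2}$ and $9\ln H\ge\ln(2/\Delta)$. Our interval is covered by $[1,2\Lambda]$ and at most $1+\ln R/\ln H$ consecutive intervals of the form in Proposition 2. Hence
$$V(\Delta)+1\le\frac C{\Delta^2}\left(1+\frac{\ln R}{\ln(2/\Delta)}\right)\qquad(0<\Delta\le1).\tag{9}$$

Call an increasing sequence of times a *$\Delta$-chain* if successive values of $q$ differ by at least $\Delta$. Let $F(\Delta)$ be the largest number of steps in such a chain within our interval. The *greedy* $\Delta$-chain starts at the left endpoint and always moves to the earliest permitted time.

Split a longest $\Delta$-chain into maximal monotone runs. There are at most $2V(\Delta)+2$ runs. A run of $m$ steps contains $\lfloor m/8\rfloor$ disjoint intervals $(s,t]$ with $|q_t-q_s|\ge8\Delta$. Each of these contains a point of the greedy $4\Delta$-chain. Otherwise, $q_s$ and $q_t$ would both differ by less than $4\Delta$ from the value at the preceding point of that chain. Therefore
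$$F(\Delta)\le8F(4\Delta)+16\big(V(\Delta)+1\big).$$
Iterate this inequality, using $F(x)=0$ for $x>1$. When $4^i\Delta\le1$, we have $\ln(2/\Delta)\le(1+2i)\ln(2/(4^i\Delta))$. By (9), the $i$th term of the resulting series is at most $16(1+2i)2^{-i}$ times the right side of (9). These factors are summable. ∎

*Proof of the upper bound in Theorem 1.* For each arm $k$, apply Theorem 2 to the step $(R_k-R_j)_{j\ne k}$, for which $q_M=p_k^M$. Start a new interval at every point of the greedy $\Delta/4$-chains of the $K$ arms on $[1,T]$. On each resulting interval, every $p_k^M$ oscillates by less than $\Delta/2$. An arm that is best at one point is then $\Delta$-optimal throughout.

If $T\ge1/\Delta$, the number of intervals is at most $C_K\ln T/(\Delta^2\ln(1/\Delta))$. It is always at most $T$. For $2\le T<1/\Delta$ this suffices, because then $T\le2\Psi$. ∎

We next apply the result to an incorrect input horizon. Given $\delta>0$, call $M\le T$ *fragile* if $|p_k^{M'}-p_k^M|\ge\Delta/4$ for some arm $k$ and some $M'\le T$ with $|\ln(M'/M)|\le\delta$.

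**Corollary 1.** *If $0<\Delta\le1/2$ and $T\ge1/\Delta$, then*
$$\frac1{\ln T}\sum_{M\text{ fragile}}\frac1M\le\frac{C_K\,\delta}{\Delta^2\ln(1/\Delta)}.$$
*Suppose that $M$ is not fragile and that FTE-MAB is given any horizon $M'\le T$ with $|\ln(M'/M)|\le\delta$. Then $r_M(\Delta)\le\epsilon$, provided that the number $N$ of experiments satisfies $\lfloor N/M'\rfloor\ge8\ln(2K/\epsilon)/\Delta^2$.*

*Proof.* Form the preceding partition using greedy $\Delta/8$-chains. A fragile $M$ and its witness $M'$ lie on opposite sides of a cut, say between $t-1$ and $t$. Thus $te^{-\delta}\le M\le t-1$ or $t\le M\le(t-1)e^\delta$. The sums of $1/M$ over these ranges are at most $2\delta$ and $\delta$, respectively. Summing over the cuts proves the first claim.

By [1, Theorem 2], the stated number of experiments yields a $\Delta/2$-optimal arm at $M'$ with probability at least $1-\epsilon$. As in [1], dependent arms are observed simultaneously. If $M$ is not fragile, that arm is $\Delta$-optimal at $M$. ∎

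## V. Worst-Case Instances

In this section, we prove the lower bound in Theorem 1. All constants here are absolute. Arm 1 pays a finitely supported random variable $X$, and arm 2 pays zero. A common increasing affine map places both rewards in $[1/2,1]$ without changing the winning probabilities. Any further arms can then pay zero and never win.

We use the following estimate of Uspensky [16, Ch. VII]. Let $Z$ be binomial with parameters $M,\theta$ and variance $\sigma^2\ge25$. For an integer $a$, put $z=(a+\frac12-M\theta)/\sigma$. Then, with an absolute constant in the error term,
$$P(Z\le a)=\Phi(z)+\frac{1-2\theta}{6\sigma}(1-z^2)\Phi'(z)+O(\sigma^{-2}),\tag{10}$$
where $\Phi$ is the standard normal distribution function.

Let $\lambda=\lfloor(10\Delta)^{-2}\rfloor$. First suppose that $\lambda\ge2a_0$, where $a_0$ is a sufficiently large absolute integer. Take independent Bernoulli variables $B_j$ with means $\theta_j=\lambda^{-6j}/8$, and set
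$$X=\sum_{j=0}^T\lambda^{4j}(B_j-\theta_j).$$
Consider the horizons at most $T$ of the form
$$M=(8a+s)\lambda^{6j},\qquad a_0\le a<\lambda,\quad s\in\{1,7\}.$$
Let $Z$ count the successes at level $j$ in $M$ plays, so that $EZ=a+s/8\le\lambda$. The quantity $S_M/\lambda^{4j}$ has three parts.

- Level $j$ contributes $Z-a-s/8$, whose absolute value is at least $1/8$.
- The lower levels contribute a centered variable with variance at most $\lambda\sum_{i\ge1}\lambda^{-2i}\le2/\lambda$. Its absolute value is below $1/16$ with probability $1-O(1/\lambda)$.
- With probability at least $1-2\lambda^{-5}$, no higher level has a success. The higher levels then contribute at most $\lambda\sum_{i\ge1}\lambda^{-2i}<1/16$ in absolute value.

Consequently, $S_M$ has the strict sign of $Z-a-s/8$ with probability $1-O(1/\lambda)$. Since $7a/8\le\sigma^2\le a+1$, estimate (10) gives
$$p_2^M-p_1^M=\frac{2}{\sigma\sqrt{2\pi}}\left(\frac12-\frac s8+\frac{1-2\theta_j}{6}\right)+O(1/a).$$
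The expression in parentheses is at least $1/2$ for $s=1$ and at most $-5/24$ for $s=7$. For large enough $a_0$, arm 2 is best in the first case and arm 1 in the second, each with margin at least $1/(10\sqrt a)\ge\Delta$.

Each pair $(a,j)$ therefore forces a cut between its two horizons, and different pairs give disjoint ranges. If $T<8\lambda$, level zero gives $L(T,\Delta)\ge\max\{1,T/8-a_0\}\ge cT$. If $T\ge8\lambda$, at least $\ln T/(8\ln\lambda)$ levels satisfy $8\lambda^{6j+1}\le T$, and each forces at least $\lambda/2$ cuts. In both cases $L(T,\Delta)\ge c\Psi$.

If $\lambda<2a_0$, then $\Delta$ is bounded below by an absolute constant, and it suffices to show that $L(T,\Delta)\ge c\ln T$. Take
$$X=\sum_{j=0}^T(-T-1)^jB_j,\qquad P(B_j=1)=1000^{-j},$$
with independent Bernoulli variables $B_j$. At $M=10\cdot1000^j\le T$, the highest level with a success is $j$ with probability at least $1-e^{-10}-10/999>0.98$. On this event $S_M$ has sign $(-1)^j$, because $T\sum_{i<j}(T+1)^i<(T+1)^j$. The best arm thus alternates with margin greater than $1/2$. This completes the proof of Theorem 1. ∎

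## VI. Conclusion and Future Work

We determined, for every fixed number of arms, the worst-case order of the number of times that the most probable winner changes with the horizon. The same estimate bounds the set of horizons at which FTE-MAB is sensitive to its input. Our upper bound is polynomial in $K$, while our lower bound does not grow with $K$. The correct dependence on the number of arms remains open, and it may differ between independent and dependent arms.

## Appendix

The proof of Lemma 3 needs a Gaussian coupling whose error is uniform in both the number of summands and the covariance.

**Lemma 6.** *Let $S_m$ be a sum of $m$ independent copies of a centered vector $X\in\mathbb R^d$ with Euclidean norm $|X|\le1$ and covariance $\Sigma$. It can be coupled with $G_m\sim N(0,m\Sigma)$ so that $E|S_m-G_m|\le C$.*

*Proof.* Restrict to the range of $\Sigma$, and write $|v|_*=|\Sigma^{-1/2}v|$. Let $\omega_m$ be the least possible value of $E|S_m-G_m|$. By Kantorovich duality, it is the supremum of $Ef(S_m)-Ef(G_m)$ over $1$-Lipschitz functions $f$. Clearly $\omega_0=0$ and $\omega_1\le2$. Fix $m\ge2$ and put $\omega=\max_{t<m}\omega_t$. In this proof, $\lesssim$ hides absolute constants.

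Let $f_t(x)=Ef(x+G_t)$. Differentiating the Gaussian density shows that, for $t\ge1$ and $0\le r\le3$,
$$\operatorname{Lip}(\partial_v^rf_t)\lesssim|v|_*^rt^{-r/2},\qquad|\partial_v^{r+1}f_t|\lesssim|v|\,|v|_*^rt^{-r/2}.\tag{11}$$
Replacing the summands one at a time gives
$$Ef(S_m)-Ef(G_m)=\sum_{t=0}^{m-1}E\big[f_t(S_{m-1-t}+X)-f_t(S_{m-1-t}+G_1)\big],$$
where $X$ and $G_1$ are independent of the partial sums. The term $t=0$ is at most $2$.

For $t\ge1$, let $\mathcal R_t(v)$ be the expected remainder after expanding $f_t(S_{m-1-t}+v)$ to second order in $v$. The first two moments of $X$ and $G_1$ agree, so term $t$ equals $E\mathcal R_t(X)-E\mathcal R_t(G_1)$. We have two bounds:
$$|\mathcal R_t(v)|\lesssim|v|\Big(1+\frac{|v|_*}{\sqrt t}\Big),\qquad|\mathcal R_t(v)|\lesssim\frac{|v|\,|v|_*^2}{m-1}+\frac{\omega|v|_*^3}{t^{3/2}}.$$
The first follows by bounding the increment and the two Taylor terms separately using (11). For the second, start from
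$$|\mathcal R_t(v)|\le\sup_y|E\partial_v^3f_t(S_{m-1-t}+y)|.$$
Replacing $S_{m-1-t}$ by $G_{m-1-t}$ costs at most $\omega\operatorname{Lip}(\partial_v^3f_t)$ and leaves $\partial_v^3f_{m-1}(y)$. Both quantities are bounded by (11).

Let $\Gamma\ge1$. Use the first bound for $t\le\Gamma|v|_*^2$ and the second otherwise. Since $\sum_{t>x}t^{-3/2}\le3x^{-1/2}$,
$$\sum_t|\mathcal R_t(v)|\lesssim\Gamma|v|\,|v|_*^2+\omega|v|_*^2/\sqrt\Gamma.$$
For both $v=X$ and $v=G_1$, we have $E|v|_*^2\le d$ and $E|v||v|_*^2\le2d$. Hence $\omega_m\le C_0d(\Gamma+\omega/\sqrt\Gamma)$ for an absolute $C_0\ge1$. With $\Gamma=(2C_0d)^2$, induction gives $\omega_m\le(2C_0d)^3$. ∎

*Proof of Lemma 3.* Let $\tau=\Lambda/(2dn)$, and let $x_0^i$ be a median of $X^i$. Choose a quantile $h_i\ge0$ such that
$$P(|X^i-x_0^i|>h_i)\le\tau\le P(|X^i-x_0^i|\ge h_i).$$
Call a step *small* if $|X^i-x_0^i|\le h_i$ for every $i$. Let $\nu$ be the conditional law of a small step, with mean $b$ and covariance $\Sigma$. The other steps have probability $\rho\le\Lambda/(2n)\le1/4$.

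Put $U=S_{\lfloor n/2\rfloor}$, and write $Q(Z,h)=\sup_xP(x\le Z\le x+h)$. The Kolmogorov–Rogozin inequality [17] states that $Q(S_t^i,h)$ is at most an absolute constant times $[t(1-Q(X^i,h))]^{-1/2}$.

Suppose that $h_i>0$. One of the events $\{X^i\ge x_0^i+h_i\}$ and $\{X^i\le x_0^i-h_i\}$ has probability at least $\tau/2$. An interval of length $h_i/2$ misses either that tail or the opposite closed half-line from the median. Thus $1-Q(X^i,h_i/2)\ge\tau/2$, and
$$Q(U^i,y)\le C\eta(1+y/h_i)\qquad(y\ge0).\tag{12}$$

Let $m=\lfloor n/4\rfloor$. By Chebyshev's inequality, the last $\lceil n/2\rceil$ steps include at least $m$ small ones, except with probability at most $64/n$. Let $Y'$ be the sum of the first $m$ of these, using fresh samples from $\nu$ if necessary. Let $Z$ be the sum of the other steps among the last $\lceil n/2\rceil$. Then $U,Z,Y'$ are independent, $Y'$ has law $\nu^m$, and $S_n=U+Z+Y'$ outside the exceptional event.

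Apply Lemma 6 to the centered small steps, dividing coordinate $i$ by $2\sqrt d\,h_i$ when $h_i>0$. The coordinates with $h_i=0$ are constant under $\nu$. We obtain $G\sim N(0,m\Sigma)$ with
$$E|Y'^i-mb^i-G^i|\le Ch_i\quad\text{for every }i.$$
Take the pair $(Y',G)$ independent of $(U,Z,Y_j)$, and set $\xi=U+Z+mb$.

Replacing $Y'$ by $mb+G$ can change membership in an orthant only if, for some $i$ with $h_i>0$, the variable $U^i$ falls in an interval of length $|Y'^i-mb^i-G^i|$. That interval is independent of $U$. By (12),
$$P(S_n+Y_j\in A)=P(\xi+G+Y_j\in A)+O(\eta).$$

The function $y\mapsto P(G+y\in A)$ is smooth along the range of $\Sigma$. Differentiating the Gaussian density bounds its second derivative in a direction $v$ in that range by $2v^{\mathsf T}\Sigma^+v/m$, where $\Sigma^+$ is the pseudoinverse. The vector $v=Y_j-jb$ lies in that range, is centered, and satisfies $Ev^{\mathsf T}\Sigma^+v\le jd$. By Taylor's formula, replacing $Y_j$ by $jb$ costs at most $jd/m$. This proves (3).

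Finally, suppose that $\alpha_in\ge\Lambda$. Then $\rho\le\alpha_i/2$, so coordinate $i$ of a small step takes each strict sign with probability at least $\alpha_i/2$. Hence $\Sigma_{ii}\ge\alpha_i(b^i)^2/2$. Since $m\ge n/8$, we obtain $\operatorname{Var}G^i\ge\Lambda(b^i)^2/16$, as required. ∎

*Proof of Lemma 4.* Put $\psi=\max(\phi,\eta)$ and $\delta_j=\psi_{j+1}-\psi_j$. Let $z_j$ be the point of $[-\gamma,\gamma]$ nearest to $\delta_j$. Define $u_j=\sum_{t<j}z_t$ and $v=\psi-u$. The bound on $\operatorname{tv}(v)$ follows from $|\delta_j|\le|\phi_{j+1}-\phi_j|$.

It remains to bound $\kappa(u)=\sum_j(z_j-z_{j-1})_+$. The set $\{j:\phi_j\ge\eta\}$ is an interval $[a,a']$, unless it is empty, in which case $u=0$. The indices $a-1,a,a',a'+1$ contribute at most $8\gamma$ in total. All other indices outside $(a,a')$ contribute zero.

Suppose that $a<j<a'$ and $z_j>z_{j-1}$. Then $\delta_j>\delta_{j-1}$, and log-concavity gives
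$$\phi_j(\delta_j-\delta_{j-1})\le\delta_j\delta_{j-1}.$$
The two increments therefore have the same strict sign. If they are positive, the inequality rearranges to $\delta_j/\delta_{j-1}\le\phi_j/\phi_{j-1}$. Consequently,
$$z_j-z_{j-1}\le\gamma\ln\frac{z_j}{z_{j-1}}\le\gamma\ln\frac{\delta_j}{\delta_{j-1}}\le\gamma\ln\frac{\phi_j}{\phi_{j-1}}.$$
If they are negative, reversing the sequence gives $z_j-z_{j-1}\le\gamma\ln(\phi_j/\phi_{j+1})$.

On $[a,a']$, the sequence $\phi$ is unimodal with values in $[\eta,1]$. Each of the two cases thus contributes at most $\gamma\ln(1/\eta)$. Altogether, $\kappa(u)\le8\gamma+2\gamma\ln(1/\eta)\le10\gamma\ln(1/\eta)$. ∎
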